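\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newcommand{\Fbar}{\bar F}
\newcommand{\Gbar}{\bar G}
\newcommand{\Hit}{\mathrm{Hit}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Scale by Bounded Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An assistant that volunteers memories at a fixed false-alarm rate recalls less as its store grows. Chen and Wang determined how much less: if the ROC curve of one comparison is regularly varying with index $\kappa$, the hit rate of the best-score gate on $N$ memories is asymptotic to an explicit constant times $N^{-\kappa}$ times a slowly varying factor. Their proof passes through a Lebesgue--Stieltjes formula, weak convergence of rescaled measures and the uniform convergence theorem for slowly varying functions. We prove the full theorem without these tools. Conditioning on the best irrelevant score writes the normalised hit rate as the mean of a function, with values in $[0,1]$, of one exponential variable. The function converges pointwise, and bounded convergence gives the limit and its constant. We also give a condensed proof of their other theorem, the chi-square bound and the optimal rule for arbitrary gates; there the ideas are the classical ones.
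\end{abstract}

\section{Introduction}

A sprinter who wants to win in record time has two things to beat, the record and the fastest other runner. The rest of the field does not matter. A stored memory is in the same position when an assistant decides whether to mention it. It is brought up if its score beats the threshold and the best of the irrelevant scores.

Both obstacles rise with the number $N$ of memories, since the threshold must rise to hold false alarms fixed. \citet{chen2026price} call the resulting loss of recall the price of scale and prove two theorems about it. Their Theorem~2 gives the exact asymptotic hit rate of the gate that thresholds the best score, and is our main target. Their Theorem~6 limits what any other gate can do. The proof of Theorem~2 fixes the relevant score and asks whether all the other scores fall below it. This produces an integral in which the measure and the integrand both depend on $N$, and each needs its own convergence argument. We fix the best irrelevant score instead. Its law is exactly exponential on a suitable scale, so the measure no longer depends on $N$, and the threshold caps the normalised integrand at $1$.

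We prove both theorems under their original hypotheses.
\begin{itemize}
\item \textbf{Decay law.} One conditioning and one use of bounded convergence give the power law with its constant (Theorem~\ref{thm:power}). Of regular variation we use only the definition. The steps that disappear are listed in \S\ref{sec:compare}.
\item \textbf{Arbitrary gates.} After one change of measure, the chi-square bound is a covariance inequality and the optimal gate is a pointwise maximum (Theorem~\ref{thm:any}). This shortens the original argument and keeps its ideas.
\end{itemize}
The proofs, in Appendix~\ref{app:proofs}, use no result of~\citep{chen2026price} or of the other works cited.

\section{Related work}

\paragraph{Identification among many candidates.} Formulas for the probability of detecting a target and naming it correctly are established in radiology~\citep{swensson1996} and biometrics~\citep{grother2004}. For a classifier with no threshold, \citet[Theorem~1]{zheng2018} express the accuracy as the integral of a fixed function against the beta law of the best competitor; \citet{slavutsky2020} connect this accuracy to a variant of the ROC curve. Our identity~\eqref{eq:rival} is a thresholded form of the formula of Zheng et al. The decay law is due to \citet{chen2026price}, and theirs is the only earlier proof of it that we know.

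\paragraph{Regular variation.} Conditioning on one of two independent variables and passing a regularly varying ratio through the expectation is the standard proof of Breiman's lemma~\citep{breiman1965}. In general that argument needs a dominating function, such as Potter's bounds supply~\citep{bingham1987}. Here the constant $1$ serves. The exponential scale for order statistics is classical~\citep{renyi1953}, and the use of monotonicity in place of the uniform convergence theorem is folklore. Our contribution is to notice that these elementary devices suffice for the whole theorem.

\paragraph{Detection and localisation.} The chi-square bound is the Hammersley--Chapman--Robbins inequality~\citep{chapman1951} applied to a mixture, as in sparse-signal detection~\citep{ingster1997}. The optimal gate is known in medical imaging as the ideal observer for the localisation ROC curve~\citep{khurd2005,clarkson2007}. Our proof of its optimality is the argument of \citet{neyman1933}, with the multiplier read as the reward of a reject option in the manner of \citet{chow1957}.

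\section{Recall as a contest with one rival}
\label{sec:setup}

We use the model of~\citep{chen2026price}. A \emph{null store} holds $N$ irrelevant memories, and in a \emph{positive store} one of them is replaced by a relevant memory. A gate either stays silent or speaks and names one memory. Its \emph{false-alarm rate} is the probability of speaking on a null store. Its \emph{hit rate} is the probability of naming the relevant memory on a positive store.

\paragraph{Scores.} The decay law has three assumptions.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item The irrelevant scores $X_1,\dots,X_N$ are independent, and their common distribution function $F$ is continuous and strictly increasing on its support.
\item The relevant score $Y$ is independent of them, and its distribution function $G$ is continuous.
\item The gate names the highest-scoring memory if its score reaches a threshold, and is silent otherwise.
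\end{enumerate}
With $\Fbar=1-F$ and $\Gbar=1-G$, the ROC curve is $R(p)=\Gbar(\Fbar^{-1}(p))$ for $0<p<1$. It is nondecreasing, and by (A1) we have $\Gbar(x)=R(\Fbar(x))$ whenever $0<F(x)<1$.

\paragraph{Threshold and rival.} Fix $0<\alpha<1$ and put $\lambda=-\ln(1-\alpha)$. The false-alarm rate is $\alpha$ at the threshold $t_N$ that solves $F(t_N)^N=1-\alpha$, for which
\[
p_N:=\Fbar(t_N)=1-e^{-\lambda/N}.
\]
Let $\Hit_N$ be the hit rate at this threshold. For $N\ge2$ we call $B=\max(X_1,\dots,X_{N-1})$ the \emph{rival} of $Y$.

\section{Theory: the price of the best rival}
\label{sec:theory}

A positive function $\ell$ is slowly varying at $0$ if $\ell(cp)/\ell(p)\to1$ as $p\downarrow0$ for each fixed $c>0$.

\begin{theorem}[Power-law decay; Theorem~2 of Chen and Wang]\label{thm:power}
Assume (A1)--(A3), and let $R(p)=p^\kappa\ell(p)$, where $\kappa>0$ and $\ell$ is slowly varying at $0$. Then, as $N\to\infty$,
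\[
\frac{\Hit_N}{R(p_N)}\longrightarrow C(\alpha,\kappa):=\int_0^1\kappa v^{\kappa-1}(1-\alpha)^v\,dv .
\]
Moreover $1-\alpha\le C(\alpha,\kappa)\le1$ and $\Hit_N\sim C(\alpha,\kappa)\,\lambda^\kappa N^{-\kappa}\ell(1/N)$.
\end{theorem}

The idea is that the rival acts as a second, random threshold. The gate's threshold sits at false-positive rate about $\lambda/N$ and the rival at about $W/N$, where $W$ is a standard exponential variable. The relevant memory must clear the stricter of the two, so in the limit the rival multiplies its chance by $\min\{1,(W/\lambda)^\kappa\}$. The constant $C(\alpha,\kappa)$ is the mean of this factor.

\subsection{Arbitrary gates}
\label{sec:any}

Now drop (A1)--(A3), and let the memories $Z_1,\dots,Z_N$ take values in arbitrary measurable spaces. Under the null law $\Prob_0$ they are independent with $Z_i\sim Q_i$. Under the positive law $\Prob_1$, the relevant position $J$ equals $j$ with probability $\pi_j$; given $J=j$, the memories are independent with $Z_j\sim P_j$ and $Z_i\sim Q_i$ for $i\ne j$. The output of a gate is any measurable function of the memories and of an auxiliary input $\xi$. This input is independent of the memories and of $J$, and has the same law under $\Prob_0$ and $\Prob_1$.

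Let $S=\{j:\pi_j>0\}$. If $P_j\ll Q_j$, put $L_j=dP_j/dQ_j$ and $\chi_j^2=\int L_j^2\,dQ_j-1$, which is the variance of $L_j$ under $Q_j$. Otherwise put $\chi_j^2=\infty$.

\begin{theorem}[Every gate; Theorem~6 of Chen and Wang]\label{thm:any}
Consider the gates with false-alarm rate $\alpha\in[0,1]$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Each of them has
\[
\Hit\le\Prob_1(\text{speak})\le\alpha+\sqrt{\alpha(1-\alpha)\textstyle\sum_{j\in S}\pi_j^2\chi_j^2}\,,
\]
with the bound read as $\infty$ if some term of the sum is infinite. In particular, $\Hit\le\alpha+\sqrt{\alpha(1-\alpha)\chi^2/N}$ when $\pi_j=1/N$ and $\chi_j^2\le\chi^2$ for all $j$.
\item Suppose that $P_j\ll Q_j$ for all $j\in S$, and let $M=\max_{j\in S}\pi_jL_j(Z_j)$. For $\alpha=0$ all these gates have hit rate $0$. For $\alpha>0$ the hit rate is maximised by a gate that compares $M$ with a threshold, randomises in case of equality, and names a position attaining $M$ when it speaks.
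\end{enumerate}
\end{theorem}

\section{What the rival buys}
\label{sec:compare}

The proof of Theorem~\ref{thm:power} simplifies each of the three stages of the proof in~\citep{chen2026price}.
\begin{enumerate}[leftmargin=1.6em]
\item \textbf{The ROC curve is never used as a measure.} The original first identifies the law of $\Fbar(Y)$, allowing for an atom at $0$ and treating $Y$ below, inside and above the support of $F$ (its Lemma~8). It then derives a Lebesgue--Stieltjes integral (its Proposition~1). We only evaluate $R$ at two points of $(0,1)$, so there are no cases.
\item \textbf{There is one limit, and it is pointwise.} The original proves weak convergence of the rescaled measures, proves uniform convergence of the integrands, and combines the two errors. We apply bounded convergence under a fixed law.
\item \textbf{No theorem on regular variation is imported.} The original cites the uniform convergence theorem~\citep[Theorem~1.2.1]{bingham1987} to replace $\ell(p_N)$ by $\ell(1/N)$. We reuse the monotone squeeze that gave the pointwise limit.
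\end{enumerate}
The finite-$N$ bounds of~\citep{chen2026price} on the hit rate are not lost. The minimum in~\eqref{eq:rival} is at most $R(p_N)$, with equality when $W\ge\lambda(N-1)/N$, so
\[
(1-\alpha)^{(N-1)/N}R(p_N)\le\Hit_N\le R(p_N).
\]
The limit argument also covers $\kappa=0$, which the original statement excludes, and gives $\Hit_N\sim R(p_N)\sim\ell(1/N)$ there.

\section{Limitations}

Both theorems belong to Chen and Wang, and we keep their assumptions of independent memories and a single relevant one. We claim a different route only for Theorem~\ref{thm:power}. For Theorem~\ref{thm:any} we dispense with fractional decision rules, the expansion of a second moment and a separate integrability check, but the proof rests on Cauchy--Schwarz and the Neyman--Pearson argument, as theirs does. Their experiments and their conformal gate are outside the scope of this note.

\begin{thebibliography}{99}

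\bibitem[Bingham et~al.(1987)]{bingham1987}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels.
\emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Breiman(1965)]{breiman1965}
L.~Breiman. On some limit theorems similar to the arc-sin law.
\emph{Theory of Probability and Its Applications}, 10:323--331, 1965.

\bibitem[Chapman and Robbins(1951)]{chapman1951}
D.~G. Chapman and H.~Robbins. Minimum variance estimation without regularity assumptions.
\emph{Annals of Mathematical Statistics}, 22:581--586, 1951.

\bibitem[Chen and Wang(2026)]{chen2026price}
Y.~Chen and X.~Wang. The price of scale in proactive memory recall.
arXiv:2610.34507, 2026.

\bibitem[Chow(1957)]{chow1957}
C.~K. Chow. An optimum character recognition system using decision functions.
\emph{IRE Transactions on Electronic Computers}, EC-6:247--254, 1957.

\bibitem[Clarkson(2007)]{clarkson2007}
E.~Clarkson. Estimation receiver operating characteristic curve and ideal observers for combined detection/estimation tasks.
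\emph{Journal of the Optical Society of America A}, 24:B91--B98, 2007.

\bibitem[Grother and Phillips(2004)]{grother2004}
P.~Grother and P.~J. Phillips. Models of large population recognition performance.
In \emph{IEEE Conference on Computer Vision and Pattern Recognition}, 2004.

\bibitem[Ingster(1997)]{ingster1997}
Yu.~I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions.
\emph{Mathematical Methods of Statistics}, 6:47--69, 1997.

\bibitem[Khurd and Gindi(2005)]{khurd2005}
P.~Khurd and G.~Gindi. Decision strategies that maximize the area under the LROC curve.
\emph{IEEE Transactions on Medical Imaging}, 24:1626--1636, 2005.

\bibitem[Neyman and Pearson(1933)]{neyman1933}
J.~Neyman and E.~S. Pearson. On the problem of the most efficient tests of statistical hypotheses.
\emph{Philosophical Transactions of the Royal Society A}, 231:289--337, 1933.

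\bibitem[R\'enyi(1953)]{renyi1953}
A.~R\'enyi. On the theory of order statistics.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 4:191--231, 1953.

\bibitem[Slavutsky and Benjamini(2020)]{slavutsky2020}
Y.~Slavutsky and Y.~Benjamini. Predicting classification accuracy when adding new unobserved classes.
arXiv:2010.15011, 2020.

\bibitem[Swensson(1996)]{swensson1996}
R.~G. Swensson. Unified measurement of observer performance in detecting and localizing target objects on images.
\emph{Medical Physics}, 23:1709--1725, 1996.

\bibitem[Zheng et~al.(2017)]{zheng2018}
C.~Zheng, R.~Achanta and Y.~Benjamini. Extrapolating expected accuracies for large multi-class problems.
arXiv:1712.09713, 2017.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $W$ be a standard exponential variable and let $N\ge2$. The rival $B$ has the continuous distribution function $F^{N-1}$, so $F(B)^{N-1}$ is uniform on $(0,1)$, as is $e^{-W}$. Hence $\Fbar(B)$ has the law of $q_N=1-e^{-W/(N-1)}$. Apart from ties, which have probability $0$ by (A2), a hit is the event $Y>\max(t_N,B)$. Conditioning on $B$ gives
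\begin{equation}\label{eq:rival}
\Hit_N=\E\min\{\Gbar(t_N),\Gbar(B)\}=\E\min\{R(p_N),R(q_N)\}.
\end{equation}

For positive sequences $a_N,b_N\to0$ and $0<c<\infty$,
\begin{equation}\label{eq:squeeze}
a_N/b_N\to c\quad\text{implies}\quad R(a_N)/R(b_N)\to c^\kappa .
\end{equation}
Indeed, $R$ is monotone, so for $0<\varepsilon<c$ the ratio eventually lies between the two ratios $R((c\pm\varepsilon)b_N)/R(b_N)$, and these tend to $(c\pm\varepsilon)^\kappa$ by hypothesis.

Since $Np_N\to\lambda$ and $Nq_N\to W>0$, \eqref{eq:squeeze} and bounded convergence give
\[
\frac{\Hit_N}{R(p_N)}=\E\min\Big\{1,\frac{R(q_N)}{R(p_N)}\Big\}
\longrightarrow\E\min\{1,(W/\lambda)^\kappa\}
=\int_0^1\kappa v^{\kappa-1}\,\Prob(W>\lambda v)\,dv .
\]
Here $\Prob(W>\lambda v)=(1-\alpha)^v\in[1-\alpha,1]$, so the limit is $C(\alpha,\kappa)$ and lies in $[1-\alpha,1]$. By \eqref{eq:squeeze} again, $R(p_N)\sim\lambda^\kappa R(1/N)=\lambda^\kappa N^{-\kappa}\ell(1/N)$, which gives the last claim.
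\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
There is nothing to prove unless $P_j\ll Q_j$ for all $j\in S$. Give position $j$ the weight $w_j=\pi_jL_j(Z_j)$ if $j\in S$, and $w_j=0$ otherwise. Let $D\in\{0,1,\dots,N\}$ be the output of the gate, with $0$ for silence, and let $A=\{D\ne0\}$. Given $J=j$, the law of $(Z_1,\dots,Z_N,\xi)$ differs from the null product law only in the $j$th factor, so it has density $L_j(Z_j)$ with respect to that law. Therefore
\begin{equation}\label{eq:weights}
\Prob_1(A)=\E_0\Big[\one_A\sum_{j=1}^Nw_j\Big],\qquad
\Hit=\E_0\Big[\sum_{j=1}^Nw_j\one_{\{D=j\}}\Big].
\end{equation}

(i) We may assume $\chi_j^2<\infty$ for $j\in S$. Under $\Prob_0$ the weights $w_j$, $j\in S$, are independent with means $\pi_j$ and variances $\pi_j^2\chi_j^2$, and $\one_A$ has variance $\alpha(1-\alpha)$. By Cauchy--Schwarz,
\[
\Hit-\alpha\le\Prob_1(A)-\alpha=\mathrm{Cov}_0\Big(\one_A,\sum_{j\in S}w_j\Big)\le\sqrt{\alpha(1-\alpha)\textstyle\sum_{j\in S}\pi_j^2\chi_j^2}\,.
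\]
The last sum is at most $\chi^2/N$ when $\pi_j=1/N$ and $\chi_j^2\le\chi^2$.

(ii) If $\alpha=0$, then $D=0$ almost surely under $\Prob_0$, and \eqref{eq:weights} gives $\Hit=0$. Otherwise let $k\ge0$ be a $(1-\alpha)$-quantile of $M$ under $\Prob_0$, with $k=0$ if $\alpha=1$, so that $\Prob_0(M>k)\le\alpha\le\Prob_0(M\ge k)$. The gate in the statement, with threshold $k$ and a suitable coin at $M=k$, then has false-alarm rate $\alpha$. Give silence the weight $w_0=k$. By \eqref{eq:weights}, every gate with false-alarm rate $\alpha$ satisfies
\[
\Hit+k(1-\alpha)=\E_0\,w_D\le\E_0\max(k,M).
\]
The gate in the statement always picks an option of largest weight, so it attains equality.
\end{proof}

\end{document}
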